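# Graph Attention Networks Need Superlogarithmically Many Samples In The Number Of Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention networks (GATs) forecast many related time series by letting each series take a learned softmax average over its neighbors. Their parameter count does not grow with the graph, so one hopes that their sample complexity is at most logarithmic in the maximum number of neighbors $N_e$. Bounds of this kind are known for hard attention and for softmax attention with bounded attention weights. We prove that no such bound holds for softmax attention in general, even when the inputs and the Frobenius norms of all weight matrices are bounded. A GAT with $L\ge3$ layers, $D$ input features, one head and hidden width four needs, in the worst case,
$$\Omega\left(\frac{DL\log N_e}{\varepsilon^2}\sqrt{\frac{\log\log N_e}{\log\log\log N_e}}\right)$$
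samples to reach excess risk $\varepsilon$. The same method gives a fixed two-layer softmax Transformer with VC dimension $\omega(\log T)$ on sequences of length $T$, which separates softmax from hard attention. It also gives fixed-depth logistic networks with $W$ parameters and VC dimension $\omega(W\log W)$. The proofs turn Frijio's recent counterexample to the $\tau$-conjecture for Newton polygons into a way of reading many digits of one real parameter.

## 1 INTRODUCTION AND BACKGROUNDS

In multivariate time series forecasting (MTSF), each of many traffic sensors, stocks or weather stations is predicted from its own past and the past of related series. Graph-based methods place the series on the nodes of a graph (Guo et al., 2019; Deng & Hooi, 2021). The GAT of Veličković et al. (2018) learns how much weight each node gives to each neighbor. Since one set of parameters serves the whole graph, a basic question is how much additional data a larger neighborhood requires.

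Zhang, Li & Liu (2024) studied this question for GATs whose weight matrices have bounded Frobenius norm. Their bound on the empirical Rademacher complexity (ERC) grows as $N_e^L$, and they asked for a better dependence on $N_e$. Their class puts no constraint on the attention vectors, and their proof treats the attention coefficients as constants when taking the supremum. We keep their constraints and let the attention vectors be learned.

Earlier work on Transformers suggests a logarithmic answer. When all weights are bounded, generalization bounds are logarithmic in the sequence length $T$ (Edelman et al., 2022) or independent of it (Trauger & Tewari, 2024). For hard attention with arbitrary real weights, Yang, Srebro & Li (2026) proved that depth $L$ and $W$ parameters give VC dimension $O(WL\log(WT))$, and that this is essentially tight. For a fixed softmax architecture with arbitrary weights, the best bounds we know of are $\Omega(\log T)$ (Edelman et al., 2022) and $O(T^4)$ (Dooley et al., 2026). Dooley et al. also give a linear lower bound, but it chooses a new positional encoding for each target function, so its number of adjustable quantities grows with $T$.

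We show that the logarithmic answer is false. The algebraic input is due to Frijio (2026). He wrote a truncated theta series with $2^m$ terms as a sum of products of sparse polynomials of total size $2^{o(m)}$, which also refutes the real $\tau$-conjecture of Koiran (2011). He points to a related decomposition in the preprint *A $2^{o(n)}$ time algorithm for 3-SAT*, and to related constructions contributed by Gerko. We show that two softmax layers of constant width can evaluate the sign of such an expression when its description is placed in the node features. They can therefore read any of $m$ binary digits of one parameter on a graph with $2^{o(m)}$ nodes. Deriving capacity lower bounds from digit extraction is classical (Koiran & Sontag, 1997; Bartlett et al., 1998), and Yang et al. (2026) use it for hard attention.

Our main **contributions** are the following.

- We prove that two-layer GATs of fixed size have VC dimension superlogarithmic in $N_e$.
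- For $L\ge3$ layers we obtain shattering at a margin comparable to the full output range, with an additional factor $L$. This gives lower bounds on the ERC, the generalization error and the excess risk of every learning rule that selects a network from the class.
- We separate softmax from hard-attention Transformers, and improve the $\Omega(W\log W)$ lower bound for logistic networks of fixed depth.

## 2 PRELIMINARIES

### 2.1 Problem Formulation And The Graph

There are $N$ series on the nodes of an undirected graph. The neighborhood $\mathcal N(i)$ contains $i$ and has at most $N_e$ elements. An input $\mathbf X\in\mathbb R^{N\times D}$ gives node $i$ a feature vector $\mathbf x_i$, and is *admissible* if every $\|\mathbf x_i\|\le B$. The label $\mathbf y_i\in\mathbb R^C$ lists the next $C$ values of series $i$.

### 2.2 GATs Model

A head has a matrix $\mathbf W$ and attention vectors $\mathbf a,\mathbf a'$. Given features $\mathbf z_j$, it computes $\mathbf u_j=\mathbf W^\top\mathbf z_j$ and returns at node $i$
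$$\sum_{j\in\mathcal N(i)}p_{ij}\mathbf u_j,\qquad p_{ij}\propto\exp\big(\mathrm{LeakyReLU}(\mathbf a'^\top\mathbf u_i+\mathbf a^\top\mathbf u_j)\big),\quad\sum_jp_{ij}=1.\tag{1}$$
The LeakyReLU has any fixed positive slope on the negative axis.

Each of the first $L-1$ layers concatenates $K\ge1$ heads and applies an activation $\sigma$. The last layer has one head, $C$ outputs and no activation. We assume that $|\sigma(x)|\le|x|$ for all $x$ and that $\sigma(x)=x$ for $x\ge0$. This covers ReLU and ELU.

Following Zhang et al. (2024), the class $\mathcal F$ requires $\|\mathbf W\|_F\le M_l$ for each head in layer $l<L$, and norm at most $M_L$ for each column of the last matrix. The attention vectors are unrestricted. We write $f_i^1(\mathbf X)$ for the first forecast at node $i$, and $\mathcal F_i^1$ for the class of these functions. Put
$$R=\tfrac14BK^{(L-1)/2}M_1\cdots M_L.\tag{2}$$
Each hidden layer increases the largest feature norm by a factor of at most $\sqrt KM_l$. Hence $|f_i^1|\le4R$ on admissible inputs.

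### 2.3 The Empirical Risk Framework

For a loss $g$ with values in $[0,1]$, the risk of $f$ is
$$\mathbf E(f)=\mathbb E\Big[\frac1N\sum_{i=1}^Ng(f_i(\mathbf X),\mathbf y_i)\Big].$$
The empirical risk $\hat{\mathbf E}_n(f)$ is the corresponding average over $n$ independent samples.

### 2.4 The Rademacher Complexity And The VC Dimension

With independent uniform signs $\epsilon_j$, the ERC on a sample is
$$\mathcal R(\mathcal F_i^1)=\mathbb E_\epsilon\sup_{f\in\mathcal F}\frac1n\sum_{j=1}^n\epsilon_jf_i^1(\mathbf X_j).$$
The VC dimension of $\mathcal F_i^1$ is that of the sets $\{f_i^1>0\}$ of admissible inputs.

## 3 LOWER BOUND FOR THE TWO-LAYER GAT MODEL

### 3.1 Notation

For large $x$, let
$$\psi(x)=\log x\,\sqrt{\frac{\log\log x}{\log\log\log x}},$$
so that $\psi(x)/\log x\to\infty$. The symbols $c,c_0$ denote positive absolute constants, and "sufficiently large" refers to an absolute threshold. Throughout, $D\ge4$, $C\ge2$, and every hidden head has width at least four. The positive bounds $B,M_1,\dots,M_L$ are arbitrary.

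### 3.2 Reading Digits With Two Layers Of Exponentials

**Proposition 3.1.** *Let $N$ be sufficiently large, $S=\lfloor N^{1/8}\rfloor$ and $m=\lceil c_0\psi(N)\rceil$. For every finite set $\mathcal T\subset(0,2^m)\setminus\mathbb Z$ there are $\lambda_v\ge0$, $c_{uv}\in\mathbb R$ and $s_u\in\{-1,0,1\}$, for $u,v\in[S]$, with the following property. Put $h_u(\tau)=\sum_vc_{uv}e^{\lambda_v\tau}$. Then, for all small enough $\varepsilon>0$,*
$$(-1)^{\lfloor\tau\rfloor}\sum_{u=1}^Ss_u\exp\big(\varepsilon h_u(\tau)\big)>0\qquad(\tau\in\mathcal T).\tag{3}$$

The proof is in §A. The parity of $\lfloor2^{-k}\theta\rfloor$ is the $k$-th binary digit of $\theta$, so (3) reads any one of $m$ digits. A single nonzero exponential sum with $S$ terms has fewer than $S$ real zeros, and could read only about $\log_2S$ digits in this way.

### 3.3 The VC Dimension Of The GAT Class

**Theorem 3.2** (Two layers). *Let $L=2$ and let $N_e$ be sufficiently large. There are a tree with at most $N_e$ nodes and a node $i$ such that*
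$$\mathrm{VCdim}(\mathcal F_i^1)\ge c\,D\,\psi(N_e).$$

The proof is in §B. The outputs in this theorem can be very close to zero. A third layer removes that limitation.

## 4 EXTENSION TO GATS WITH $L>2$ LAYERS

**Theorem 4.1** (Lower bound on the ERC). *Let $N_e$ be sufficiently large and $3\le L\le N_e^{1/8}$. There are a graph with $N=N_e$ nodes, a set $O$ of at least $N/2$ nodes, and*
$$n_0\ge c\,DL\,\psi(N_e)$$
*admissible inputs $\mathbf X_1,\dots,\mathbf X_{n_0}$ with the following property. For every $b\in\{0,1\}^{n_0}$ and $\eta>0$, some $f\in\mathcal F$ satisfies*
$$|f_i^1(\mathbf X_k)-Rb_k|<\eta\qquad(i\in O,\ k\in[n_0]).\tag{4}$$
*Consequently, for every $n$ there is an admissible sample of size $n$ on which*
$$\mathcal R(\mathcal F_i^1)\ge\frac R4\min\Big\{1,\sqrt{\frac{n_0}n}\Big\}\qquad(i\in O).$$

**Theorem 4.2** (Lower bound on the generalization error). *Take the graph of Theorem 4.1 and the Lipschitz loss $g(\hat{\mathbf y},\mathbf y)=\min\{1,|\hat y_1-y_1|/R\}$. For every $n$ and every learning rule that returns $\hat f\in\mathcal F$, there is a distribution with admissible inputs such that*
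$$\mathbb E\,\mathbf E(\hat f)-\inf_{f\in\mathcal F}\mathbf E(f)\ge\frac1{32}\min\Big\{1,\sqrt{\frac{n_0}n}\Big\}.$$
*For some such distribution, the same lower bound holds for $\mathbb E\sup_{f\in\mathcal F}\big(\mathbf E(f)-\hat{\mathbf E}_n(f)\big)$.*

Both proofs are in §C. They rule out any distribution-free guarantee of order $\sqrt{\log N_e/n}$, even if its constant depends arbitrarily on the architecture and the norm bounds.

The factor $D$ has a further consequence. With $N_e$ fixed, the ERC stays of order $R$ for all $n\le D$. The dimension-free bound in Theorem 4.1 of Zhang et al. (2024) therefore cannot hold when the attention vectors are learned without constraint.

## 5 COMPARISON WITH OTHER ARCHITECTURES

### 5.1 Softmax And Hard-Attention Transformers

Consider Transformers on real input sequences, with affine query, key and value maps, residual connections and no layer normalization. They classify by the sign of a linear function of the last token. With hard attention, every fixed architecture has VC dimension $O(\log T)$ (Yang et al., 2026, Theorem 1).

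**Theorem 5.1.** *A softmax Transformer with two layers, one head per layer and embedding dimension seven has VC dimension at least $c\,\psi(T)$ for all sufficiently large $T$. This holds with or without causal masking.*

### 5.2 Logistic Networks Of Fixed Depth

At fixed depth, piecewise polynomial networks have VC dimension $O(W\log W)$ (Bartlett et al., 1998). For the logistic activation at fixed depth, the best bounds we know of are $\Omega(W\log W)$ (Maass, 1994) and $O(W^4)$ (Karpinski & Macintyre, 1997).

**Theorem 5.2.** *For every sufficiently large $W$, some architecture with three logistic hidden layers, a linear threshold output and at most $W$ parameters has VC dimension at least $c\,W\psi(W)$.*

Both proofs are in §D.

## 6 DISCUSSION

Bounding only the weight matrices leaves the attention vectors free to amplify arbitrarily small differences between features. If the attention vectors are bounded too, a fixed GAT is Lipschitz in its parameters uniformly over graphs, and the effect in §4 disappears. Our examples use exact arithmetic and extremely large attention weights. They limit what a worst-case guarantee can say, and do not describe typical trained networks.

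We do not determine the true growth rate. The gap between $\psi$ and the polynomial upper bounds remains large. Any improvement of $m$ in Proposition 3.1 would strengthen the lower bounds by the same reductions. We also leave open whether two GAT layers can shatter superlogarithmically many inputs at a fixed margin.

# Supplementary Material

## A Proof Of Proposition 3.1

Steps 2–4 follow Frijio (2026, §§2, 4, 5), with real coefficients and a different stopping point. His Theorem 1.1, used as stated, would give our results with $\log N(\log\log N)^{1/4}$ in place of $\psi(N)$.

Let $p(e)$ be the number of partitions of $e$. We use the classical bound $p(e)\le\exp(3\sqrt e)$.

Let $\ell$ be the largest integer with $J:=2^{\ell2^\ell}\le m^{1/4}$, and put
$$r=2^\ell,\qquad w=\lceil m/J^2\rceil,\qquad m'=wJ^2.$$
Then $w\ge J^2$, $m\le m'\le2m$ and $r\le\log_2m$. Maximality gives $8(\ell+1)r>\log_2m$, so
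$$r=\Omega(\log m/\log\log m).\tag{5}$$

**Step 1: an oscillating sum.** Define
$$\Theta(\tau)=\sum_{t=0}^{2^{m'}-1}(-1)^te^{\beta t(2\tau-1)}e^{-\beta t^2}.$$
The exponent of term $t$ is $\beta(\tau-\frac12)^2-\beta(t+\frac12-\tau)^2$. For $\tau\in\mathcal T$ it has a unique maximum at $t=\lfloor\tau\rfloor$. Fix $\beta$ so large that $(-1)^{\lfloor\tau\rfloor}\Theta(\tau)>0$ throughout $\mathcal T$.

**Step 2: a tensor network for $e^{-\beta t^2}$.** Here a *tensor network* has the same even number $\nu$ of directed edges for each ordered pair of vertices, loops included. An edge of integer weight $e\ge0$ carries a label in $\{0,\dots,p(e)-1\}$. Each vertex owns some variables, and has a real table that depends on them and on the labels at its edge ends. The *value* is the sum over all labelings of the product of the tables. It is a function of the variables.

Each integer $0\le t<2^{m'}$ has a unique expression
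$$t=\sum_{v=0}^{J-1}t_v,\qquad t_v=2^{wv}P_v(2^{wJ}),$$
where $P_v$ is a polynomial of degree less than $J$ with integer coefficients in $[0,2^w)$. Let $P=\sum_v2^{wv}P_v$. Lagrange interpolation of $P^2$ gives constants $\omega_x$, independent of $t$, such that
$$t^2=P(2^{wJ})^2=\sum_{x=0}^{2J-1}\omega_xP(x)^2.$$

Take $J$ vertices and $\nu=2$, and let vertex $v$ own $t_v$. Its table vanishes unless, for every $v'$, its two edges to $v'$ carry $P_v(v')$ and $P_v(v'+J)$. When this condition holds, the table equals
$$\exp\big(-\beta\omega_vP(v)^2-\beta\omega_{v+J}P(v+J)^2\big),$$
where $P(v)$ and $P(v+J)$ are computed from the incoming labels. Exactly one labeling contributes, and the value is $e^{-\beta t^2}$.

The required labels are less than $2^w(2J)^J\le2^{2w}$. Edge weight $(2w+1)^2$ suffices, because each subset of $\{2,\dots,2w+1\}$, padded with ones, gives a different partition of that number. The network has $\mu=2J^2\le2\sqrt m$ edges and total weight $E=\mu(2w+1)^2$. Thus
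$$\sqrt{\mu E}=2J^2(2w+1)\le12m.\tag{6}$$

**Step 3: halving the number of edges.** Consider a tensor network with $q^2$ vertices, where $q$ is even, with $\mu'$ edges and total weight at most $E$. We claim that its value is a sum of at most $(2E+1)^{3\mu'/2}$ values of tensor networks with $q$ vertices, $\mu'/2$ edges and total weight at most $E$. Each new vertex owns the variables of $q$ old vertices.

Index the vertices by $[q]^2$. For $\iota\le\nu/2$, pair copy $\iota$ of the edge $(i,j)\to(k,l)$ with copy $\iota+\nu/2$ of the edge $(i,l)\to(k,j)$. This partitions the edges into pairs. In each pair, give the four ends separate labels
$$a\text{ at }(i,j),\qquad c\text{ at }(k,l),\qquad b\text{ at }(i,l),\qquad d\text{ at }(k,j),$$
and insert the factor $\mathbf 1[a=c]\mathbf 1[b=d]$.

Expand all these factors by Lemma E.1. There are at most $(2E+1)^{\mu'/2}$ ways to choose an index $s$ for every pair. Fix one choice, and let $e$ denote the combined weight of a pair. The sums $\sum s$ and $\sum(2e-s)$ over the pairs add up to at most $2E$, so one of them is at most $E$.

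Suppose that $\sum s\le E$. By the first rank bound of the lemma, each $F_s$ is a sum of at most $(2E+1)^2$ arrays of the form
$$\sum_{\pi=0}^{p(s)-1}A(a,b,\pi)A'(c,d,\pi).$$
Expand these sums too. The labels $a,b$ lie in row $i$, and $c,d$ lie in row $k$. Merge each row into one vertex, multiplying its tables by its factors $A,A'$ and summing over its old end labels. Each pair becomes one edge $i\to k$ of weight $s$ and label $\pi$. Every ordered pair of rows has $\nu q^2/2$ edges, which is even.

If instead $\sum(2e-s)\le E$, use the second rank bound and merge columns. The labels $a,d$ lie in column $j$, and $c,b$ lie in column $l$. This proves the claim.

**Step 4: a short sum of products.** Apply Step 3 for $\ell$ rounds. This gives at most $(2E+1)^{3\mu}$ tensor networks, each with $J^{1/2^\ell}=r$ vertices and $\mu/r$ edges. By Cauchy–Schwarz and (6), each has at most
$$\exp\big(3\sqrt{\mu E/r}\big)\le\exp(36m/\sqrt r)$$
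labelings. Hence $e^{-\beta t^2}$ is a sum of $k$ products of $r$ factors, where
$$\log k\le3\mu\log(2E+1)+36m/\sqrt r=O(m/\sqrt r).$$
Within each product, the factors depend on disjoint blocks of $J/r$ variables $t_v$.

The function $(-1)^te^{\beta t(2\tau-1)}$ factors over the $t_v$. Multiplying by it and summing over all the variables gives
$$\Theta(\tau)=\sum_{i=1}^k\prod_{j=1}^rh_{ij}(\tau).$$
Each $h_{ij}$ is a linear combination of at most $2^{m'/r}$ functions $e^{\lambda\tau}$ with $\lambda\ge0$.

**Step 5: replacing products by exponentials.** We use the standard finite-difference form of inclusion–exclusion. As $\varepsilon\to0$,
$$\sum_{i=1}^k\sum_{I\subseteq[r]}(-1)^{r-|I|}\exp\Big(\varepsilon\sum_{j\in I}h_{ij}\Big)=\sum_{i=1}^k\prod_{j=1}^r\big(e^{\varepsilon h_{ij}}-1\big)=\varepsilon^r\Theta+O(\varepsilon^{r+1}).$$
For small $\varepsilon>0$ this has the required sign on $\mathcal T$.

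There are $k2^r$ outer terms and at most $kr2^{2m/r}$ frequencies. By (5), both counts are at most $\exp\big(C_0m\sqrt{\log\log m/\log m}\big)$ for an absolute constant $C_0$. Since $\log m\sim\log\log N$, this equals $N^{C_0c_0+o(1)}$. Take $c_0=1/(9C_0)$ and pad with zero coefficients to size $S$. ∎

## B Proof Of Theorem 3.2

We first describe an idealized computation, and then show that GATs approximate it.

An *attention circuit* of depth $h$ has disjoint node sets $V_0,\dots,V_h$, with $V_h=\{\rho\}$. Each node of $V_l$, $l\ge1$, has a nonempty set of children in $V_{l-1}$. Each leaf $j\in V_0$ has a state $\xi_j\in\mathbb R^2$ and a frequency $\lambda_j\ge0$. The circuit also has linear functionals $\kappa_2,\dots,\kappa_h,\kappa_{\rm out}$ on $\mathbb R^2$.

On input $\tau$, the state of a node of $V_l$ is the softmax average of its children's states. Child $j$ has score $\lambda_j\tau$ if $l=1$, and $\kappa_l(\xi_j)$ otherwise. The output is $\kappa_{\rm out}(\xi_\rho)$. The circuit *reads $q$ digits* if its output is nonzero with sign $(-1)^{\lfloor\tau\rfloor}$ on
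$$\mathcal T_q=\{2^{-k}(t+\tfrac12):\ t,k\in\mathbb Z,\ 0\le t<2^q,\ 0\le k<q\}.$$

**Lemma B.1.** *Suppose a circuit of depth $h\ge2$ reads $q$ digits. Form a graph by joining its nodes to their children and adding a possibly empty set $O$ of nodes adjacent only to $\rho$. There are $(D-3)q$ admissible inputs $\mathbf X_{dk}$, vanishing outside $V_0$, such that the following hold for every binary array $(b_{dk})$.*

1. *For $L=h$, some $f\in\mathcal F$ has $f_\rho^1(\mathbf X_{dk})>0$ exactly when $b_{dk}=1$.*
2. *For $L=h+1$ and any $\eta>0$, some $f\in\mathcal F$ has $|f_i^1(\mathbf X_{dk})-Rb_{dk}|<\eta$ for all $i\in O$ and all $d,k$.*

*Proof.* **Inputs.** Rescale the states and functionals so that all leaf states lie in $[-1,1]^2$. Let $\Lambda>0$ bound the frequencies. For $d\in[D-3]$ and $0\le k<q$, the input $\mathbf X_{dk}$ gives leaf $j$ the vector
$$\frac B4\Big(1,\ 1+\xi_{j,1},\ 1+\xi_{j,2},\ \frac{2^{-k}\lambda_j}{\Lambda}\mathbf e_d\Big),$$
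and gives every other node zero. These vectors are nonnegative and have norm at most $B\sqrt{10}/4<B$.

Encode the desired outputs in
$$\theta_d=\frac12+\sum_{k=0}^{q-1}(1-b_{dk})2^k.$$
Then $\tau=2^{-k}\theta_d$ lies in $\mathcal T_q$, and the circuit's output at $\tau$ is positive exactly when $b_{dk}=1$.

**Matrices.** First let $K=1$, and set unused hidden coordinates to zero. For small $\zeta>0$, let the first matrix act by
$$\mathbf x\mapsto M_1\Big(\sqrt{1-3\zeta^2}\,x_1,\ \zeta x_2,\ \zeta x_3,\ \zeta\langle\theta,\mathbf x_{4:D}\rangle/\|\theta\|\Big).$$
Let each later hidden matrix be $M_l\,\mathrm{diag}(\sqrt{1-3\zeta^2},\zeta,\zeta,0)$. These satisfy the Frobenius bounds. All hidden features are nonnegative, so $\sigma$ acts as the identity.

For general $K$, use identical heads. In every layer after the first, stack $K$ copies of the matrix, each divided by $\sqrt K$. This preserves the norms and multiplies the features by $\sqrt K$ at each of $L-1$ layers.

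The matrices rescale the first three coordinates by known positive constants. After undoing these constants and the factor $B/4$, call the coordinates $z_1,z_2,z_3$, and put $\xi(\mathbf z)=(z_2-z_1,z_3-z_1)$.

**Attention.** Take $\mathbf a'=0$ everywhere. Since $\mathbf a$ is unrestricted, a hidden layer can use any linear functional of $(z_1,z_2,z_3)$ as the argument of its LeakyReLU. The first layer can also use its fourth coordinate. The last layer can use any functional of $(z_1,z_2,z_3)$ too: put a small positive multiple of it in the second column, and undo that multiple in $\mathbf a$.

For a large $\Gamma$, give leaf $j$ the score $\Gamma+\lambda_j\tau$ in layer 1. In layer $l$, for $2\le l\le h$, use the functional $\Gamma z_1+\kappa_l(\xi(\mathbf z))$. We claim that after layer $l$, every $i\in V_l$ has
$$z_1=1+O(\Gamma^le^{-\Gamma}),\qquad\xi(\mathbf z)=\xi_i+O(\Gamma^le^{-\Gamma}).\tag{7}$$
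Here $\xi_i$ is its circuit state, and the implied constants do not depend on $\Gamma$.

The claim is exact for $l=0$. Information travels one edge per layer. Before layer $l$, therefore, every neighbor of $i\in V_l$ other than its children has feature zero and score zero. This includes $i$ itself. By induction, each child has its circuit score plus $\Gamma+O(\Gamma^le^{-\Gamma})$. This is positive for large $\Gamma$, so the LeakyReLU leaves it unchanged. The attention coefficients thus differ from those of the circuit by $O(\Gamma^le^{-\Gamma})$, which proves (7). If $l$ is the last layer, (7) refers to the average of the incoming features, before the last matrix is applied.

For large $\Gamma$, the number $\gamma=\kappa_{\rm out}(\xi(\mathbf z_\rho))$ is consequently nonzero with the correct sign on all the finitely many inputs.

**Output.** For part 1, let the first column of the last matrix be a small positive multiple of $\kappa_{\rm out}\circ\xi$.

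For part 2, let the first column be $M_L\mathbf e_1$, and use the functional $A\,\kappa_{\rm out}\circ\xi$ for attention in layer $h+1$. A node of $O$ sees only $\rho$ and itself, and its own feature is still zero. Its first output is
$$R\,(1-3\zeta^2)^{(L-1)/2}\,\frac{z_{\rho,1}}{1+\exp(-\mathrm{LeakyReLU}(A\gamma))}.$$
Choose $\zeta$ small, then $\Gamma$ large, then $A$ large. The output is then within $\eta$ of $Rb_{dk}$. ∎

*Proof of Theorem 3.2.* Apply Proposition 3.1 with $N=N_e$ and $\mathcal T=\mathcal T_m$. Build a depth-two circuit whose root has children $u\in[S]$. Node $u$ has leaves $(u,v)$, $v\in[S]$, with frequency $\lambda_v$ and state $(c_{uv},s_u)$. The state of $u$ is
$$\big(h_u(\tau)/Z,\ s_u\big),\qquad Z=\sum_ve^{\lambda_v\tau}\ge1.$$
The denominator $Z$ is the same for every $u$. Take $\kappa_2(\xi)=\varepsilon\xi_1$ and $\kappa_{\rm out}(\xi)=\xi_2$. The output is then a positive multiple of
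$$\sum_us_u\exp\big((\varepsilon/Z)h_u(\tau)\big).$$
By (3), the circuit reads $m$ digits when $\varepsilon$ is small. It is a tree with $S^2+S+1\le N_e$ nodes. Part 1 of Lemma B.1 shatters $(D-3)m\ge Dm/4$ inputs. ∎

## C Proofs Of Theorem 4.1 And Theorem 4.2

Let $\phi(x)=1/(1+e^{-x})$. As $\Gamma\to\infty$,
$$e^\Gamma\phi(x-\Gamma)\to e^x,\qquad4\Gamma\big(\phi(x/\Gamma)-\tfrac12\big)\to x,\qquad\phi(\Gamma x)\to\mathbf 1[x>0].\tag{8}$$
The convergence is locally uniform, away from $x=0$ in the last case. On a finite input set, we can therefore replace exponential, identity and step units by logistic units without changing the strict signs of the output, provided no step unit receives zero. The affine rescalings are absorbed into adjacent weights.

**Lemma C.1.** *Let a layered logistic network have scalar input, $H\ge1$ hidden layers of width at most $w$, and an affine output that is nonzero on a finite set $\mathcal T$. Some attention circuit of depth $2H+1$, with $O(H^2w^2)$ nodes, has the same signs on $\mathcal T$.*

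*Proof.* A chain of nodes with one child each delivers any constant state to any layer. We may also change the basis of $\mathbb R^2$ between layers, because averaging commutes with linear maps and the functionals are arbitrary.

We construct a circuit depending on $\delta>0$. Each unit with pre-activation $x$ will be represented by a node whose state, in the current basis, tends to $(x,0)$ as $\delta\to0$.

For a first-layer unit with $x=\alpha\tau+b$, take two leaves with frequencies $\delta,0$ and states $(b+2\alpha/\delta,0)$, $(b-2\alpha/\delta,0)$. Their softmax average is
$$\Big(b+\frac{2\alpha}\delta\tanh\frac{\delta\tau}2,\ 0\Big)\to(x,0).$$

Now consider a pre-activation $x'=b+\sum_{u=1}^k\alpha_u\phi(x_u)$ in the next layer, or the output. We add two circuit layers.

The first scores a state by its first coordinate. For each $u$ it has a node whose children are the node representing $x_u$ and a constant node with state $(0,-(k+1)\alpha_u)$. The new state tends to
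$$\big(x_u\phi(x_u),\ (k+1)\alpha_u(\phi(x_u)-1)\big).$$

The second uses score zero. It averages these $k$ nodes with a constant node of state $\big(0,(k+1)(b+\sum_u\alpha_u)\big)$. The first coordinate of the result stays bounded, and the second tends to $x'$. After the change of basis $(\xi_1,\xi_2)\mapsto(\xi_2,\delta\xi_1)$, the state tends to $(x',0)$.

Each layer needs $O(w^2)$ nodes and chains, and each chain has length $O(H)$. A small enough $\delta$ preserves all signs on $\mathcal T$. ∎

*Proof of Theorem 4.1.* Take $m,S$ from Proposition 3.1 with $N=N_e$, and put $k=\max\{1,\lfloor L/6\rfloor\}\ge L/11$. We build a circuit of depth at most $L-1$ that reads $km$ digits. If $k=1$, use the depth-two circuit of §B.

Otherwise, let $\tau\in\mathcal T_{km}$. We remove its binary digits $m$ at a time. Start with $\tau_{k-1}=\tau$, and for $i=k-1,\dots,1$ put
$$\tau_{i-1}=\tau_i-\sum_{j=0}^{m-1}2^{mi+j}\Big(\lfloor2^{-mi-j}\tau_i\rfloor\bmod2\Big).$$
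Each $\tau_i$ is a non-integer in $(0,2^{m(i+1)})$, and $\lfloor\tau_0\rfloor$ has the same parity as $\lfloor\tau\rfloor$. All the arguments $2^{-mi-j}\tau_i$ and $\tau_0$ lie in one finite subset of $(0,2^m)\setminus\mathbb Z$. Apply Proposition 3.1 to that set.

Each removal takes two layers of exponential units and one layer of step units, with an identity unit carrying $\tau_i$. Two further layers and an affine output give the sign $(-1)^{\lfloor\tau_0\rfloor}$. This network has $3k-1$ hidden layers of width at most $mS+1$. By (8) and Lemma C.1, a circuit of depth $6k-1\le L-1$ reads $km$ digits.

Extend the circuit to depth $L-1$ by a chain above its root. It has $O(L^2m^2S^2)=O(m^2\sqrt N)$ nodes, which is at most $N/2$ for large $N$. Let $O$ consist of the remaining nodes, attached to the root. Part 2 of Lemma B.1 gives (4) with $n_0=(D-3)km\ge DLm/44$.

For the ERC, if $n\le n_0$, use $n$ distinct inputs. Then (4) gives $\mathcal R\ge R/2$. If $n>n_0$, use each input at least $\lfloor n/n_0\rfloor\ge n/(2n_0)$ times, and let $\Sigma_j$ be the sum of the signs attached to input $j$. A sum of $t$ independent signs has expected absolute value at least $\sqrt{t/2}$ (Szarek, 1976). Therefore
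$$\mathcal R(\mathcal F_i^1)\ge\frac Rn\sum_{j=1}^{n_0}\mathbb E(\Sigma_j)_+\ge\frac{Rn_0}{2n}\sqrt{\frac n{4n_0}}=\frac R4\sqrt{\frac{n_0}n}.\qquad∎$$

*Proof of Theorem 4.2.* We use the method of Assouad (1983). Put $\delta=\frac18\min\{1,\sqrt{n_0/n}\}$.

For $b\in\{0,1\}^{n_0}$, define a distribution as follows. Draw $k$ uniformly from $[n_0]$ and use input $\mathbf X_k$. Draw $Y\in\{0,1\}$ equal to $b_k$ with probability $\frac12+\delta$. The first label coordinate is $RY$ on $O$ and $5R$ elsewhere, and all other coordinates are zero. Outside $O$, every $f\in\mathcal F$ has loss exactly one.

By symmetry, all nodes of $O$ have the same output. Let $q_k$ be this output on $\mathbf X_k$, divided by $R$ and clipped to $[0,1]$. Given $k$, the expected loss at a node of $O$ is at least
$$\tfrac12-\delta+2\delta|q_k-b_k|.$$
By (4), the class approaches the value $\frac12-\delta$ for all $k$ at once. Since $|O|\ge N/2$, the excess risk of $f$ is at least
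$$\frac\delta{n_0}\sum_{k=1}^{n_0}|q_k-b_k|.\tag{9}$$

Flipping one coordinate of $b$ changes the law of the sample by a Kullback–Leibler divergence of
$$\frac n{n_0}\,2\delta\log\frac{1+2\delta}{1-2\delta}\le\frac{16n\delta^2}{n_0}\le\frac14.$$
By Pinsker's inequality, the total variation distance is less than $1/2$. For uniformly random $b$, every rule thus has $\mathbb E|q_k-b_k|\ge1/4$ for each $k$. By (9), some $b$ gives expected excess risk at least $\delta/4$.

Finally, a rule that minimizes the empirical risk to within $\eta$ has expected excess risk at most $\mathbb E\sup_f(\mathbf E(f)-\hat{\mathbf E}_n(f))+\eta$. Apply the first assertion to this rule and let $\eta\to0$. Since there are finitely many $b$, the second assertion follows. ∎

## D Proofs Of Theorem 5.1 And Theorem 5.2

*Proof of Theorem 5.1.* Take the depth-two circuit of §B with $N=T$. Order the tokens as padding, leaves, middle nodes, root. Each token has seven coordinates
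$$(\mathrm{id},\ \mathrm{par},\ \mathrm{par}^2,\ \mathrm{freq},\ \mathrm{coef},\ \mathrm{sign},\ \mathrm{acc}).$$
For the input that queries digit $k$, where $0\le k<m$, set them as follows, with unspecified entries zero.

- Leaf $(u,v)$ has $\mathrm{par}=u$, $\mathrm{freq}=2^{-k}\lambda_v$ and $\mathrm{coef}=c_{uv}$.
- Middle node $u$ has $\mathrm{id}=u$, $\mathrm{par}=0$ and $\mathrm{sign}=s_u$.
- The root and the padding have $\mathrm{id}=0$ and $\mathrm{par}=-1$.

In both layers use the query $(2\Gamma\,\mathrm{id},1)$ and the key $(\mathrm{par},\ -\Gamma\,\mathrm{par}^2+\chi)$. Here $\chi=\theta\cdot\mathrm{freq}$ in layer 1 and $\chi=\varepsilon\cdot\mathrm{acc}$ in layer 2. Up to a term depending only on the query, token $i$ gives token $j$ the score
$$-\Gamma(\mathrm{id}_i-\mathrm{par}_j)^2+\chi_j.$$
Layer 1 adds the attention average of $\mathrm{coef}$ to $\mathrm{acc}$. Layer 2 adds the attention average of $\mathrm{sign}$ to $\mathrm{sign}$. The feed-forward updates are zero.

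All values $\chi_j$ stay bounded as $\Gamma\to\infty$. In the limit, the middle nodes and the root attend only to their children, which precede them. The root's $\mathrm{sign}$ coordinate therefore tends to the circuit's output at $\tau=2^{-k}\theta$. For large $\Gamma$, the values $\theta=t+\frac12$ with integers $0\le t<2^m$ shatter the $m$ inputs. ∎

*Proof of Theorem 5.2.* Apply Proposition 3.1 with $N=W$ and $\mathcal T=\mathcal T_m$. Use input dimension $D=\lfloor W/2\rfloor$ and the inputs $2^{-k}\mathbf e_d$, for $d\in[D]$ and $0\le k<m$.

The first hidden layer has one identity unit, computing $\tau=\langle\theta,\mathbf x\rangle$. The second computes the $S$ values $e^{\lambda_v\tau}$. The third computes the $S$ values $\exp(\varepsilon h_u(\tau))$, and the output thresholds their sum with weights $s_u$.

With $\theta$ chosen as in Lemma B.1, this network realizes every labeling of the $Dm$ inputs. By (8), all hidden units can be made logistic. There are $D+O(S^2)\le W$ parameters. ∎

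## E Auxiliary Lemma

The following identity and its proof are due to Frijio (2026, Lemma 3.1). We give the proof in generating-function form to keep the paper self-contained.

**Lemma E.1.** *Let $e_0,e_1\ge0$ be integers and $e=e_0+e_1$. Let $\alpha,\gamma$ range over the partitions of $e_0$, and $\beta,\delta$ over those of $e_1$. There are real arrays $F_0,\dots,F_{2e}$ with*
$$\mathbf 1[\alpha=\gamma]\,\mathbf 1[\beta=\delta]=\sum_{s=0}^{2e}F_s(\alpha,\beta,\gamma,\delta)$$
*and the following rank bounds.*

1. *With rows $(\alpha,\beta)$ and columns $(\gamma,\delta)$, $F_s$ has rank at most $(2e+1)^2p(s)$.*
2. *With rows $(\alpha,\delta)$ and columns $(\gamma,\beta)$, $F_s$ has rank at most $(2e+1)^2p(2e-s)$.*

*Proof.* We work with formal power series in $z$ and four sequences of indeterminates $a,b,c,d$. The indeterminates with index $k\ge1$ have weight $k$. For a partition $\pi$ of size $|\pi|$, let $a^\pi$ be the product of the $a_k$ over its parts $k$. Put
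$$\langle a,c\rangle=\sum_{k\ge1}\frac{z^k}ka_kc_k.$$
Then
$$\exp\langle a,c\rangle=\sum_\pi\chi_\pi z^{|\pi|}a^\pi c^\pi\tag{10}$$
with constants $\chi_\pi>0$.

Define polynomials $\Phi_{kq}(z)$ by
$$\Big(\frac{1-x}{1-zx}\Big)^k=1+\sum_{q\ge1}\Phi_{kq}(z)x^q.$$
They have degree at most $q$ and vanish at $z=1$. We have
$$\sum_{k\ge1}\frac{z^k}k\Big(\frac{(1-x)(1-y)}{(1-zx)(1-zy)}\Big)^k=-\log\frac{(1-z)(1-zxy)}{(1-zx)(1-zy)}.$$
Comparing coefficients of $x^qy^{q'}$ for $q,q'\ge1$ gives
$$\sum_k\frac{z^k}k\Phi_{kq}\Phi_{kq'}=\frac{z^q}q\mathbf 1[q=q'].$$
Equivalently, $\langle\Phi b,\Phi d\rangle=\langle b,d\rangle$, where $(\Phi b)_k=\sum_q\Phi_{kq}b_q$.

Put
$$U(a,b)=\langle a,\Phi b\rangle,\qquad U^*(a,b)=\sum_{k,q\ge1}\frac{z^q}k\Phi_{kq}(1/z)\,a_kb_q,$$
and define
$$Q=\langle a,c\rangle+\langle b,d\rangle+U(a,d)+U(c,b)+U^*(a,b)+U^*(c,d).$$
Let $H_{\alpha\beta\gamma\delta}(z)$ be the coefficient of $a^\alpha b^\beta c^\gamma d^\delta$ in $\exp Q$.

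In $Q$, a monomial of weight $\omega$ has a polynomial coefficient $P(z)$ of degree at most $\omega$. Replacing every such coefficient by $z^\omega P(1/z)$ exchanges $U$ and $U^*$, which has the same effect as exchanging $b$ and $d$. Hence $H_{\alpha\beta\gamma\delta}$ is a polynomial of degree at most $2e$, and
$$[z^s]H_{\alpha\beta\gamma\delta}=[z^{2e-s}]H_{\alpha\delta\gamma\beta}.\tag{11}$$

At $z=1$, both $U$ and $U^*$ vanish. By (10),
$$H_{\alpha\beta\gamma\delta}(1)=\chi_\alpha\chi_\beta\,\mathbf 1[\alpha=\gamma]\,\mathbf 1[\beta=\delta].$$
The arrays $F_s=[z^s]H_{\alpha\beta\gamma\delta}/(\chi_\alpha\chi_\beta)$ therefore have the required sum. Dividing by $\chi_\alpha\chi_\beta$ changes neither rank.

Finally, $\langle\Phi b,\Phi d\rangle=\langle b,d\rangle$ gives
$$Q=\langle a+\Phi b,\ c+\Phi d\rangle+U^*(a,b)+U^*(c,d).$$
By (10),
$$\exp Q=\sum_\pi\chi_\pi z^{|\pi|}G_\pi(a,b)\,G_\pi(c,d),\qquad G_\pi(a,b)=(a+\Phi b)^\pi\exp U^*(a,b).$$
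Only nonnegative powers of $z$ occur in $G_\pi$. A contribution to $[z^s]H$ is thus specified by a partition with $|\pi|\le s$ and a division of the remaining power of $z$ between the two factors. There are at most $(s+1)^2p(s)$ contributions, each of rank at most one with rows $(\alpha,\beta)$ and columns $(\gamma,\delta)$. This proves the first rank bound, and (11) gives the second. ∎
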